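# Minimal Disjunctions for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound for low-rank matrix completion uses an $n\times n$ projection matrix $Y$ of rank $k$ where integer optimization uses binary variables. Two children cut off a fractional binary variable. To cut off a fractional $Y$, the eigenvector disjunctions of Bertsimas, Cory-Wright, Lo and Pauphilet use $2^k$ children and an auxiliary factor $U$, or $2^n$ children without the factor. We determine how many children are necessary. For $n\ge 2k$, the worst-case number is $\Theta(k)$ with the factor and $\Theta(\min\{n,k^2\})$ without it. Once $n\ge Ck^3\log(2k)$, for an absolute constant $C$, these numbers are exactly $k+1$ and $\binom{k+2}{2}$. The optimal disjunctions are explicit, add one linear inequality per child, and give convergent algorithms. The lower bounds follow from a Barvinok–Pataki theorem for projection matrices: for an absolute constant $c>0$, any $c\min\{n,k^2\}$ traceless symmetric matrices have trace zero on a common $k$-dimensional subspace. This order is best possible.

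## 1. Introduction

This paper determines how many children a branch-and-bound node needs in order to enforce a rank constraint. Our setting is the regularized matrix completion problem

$$
\min_{X\in\mathbb R^{n\times m}}\ \frac1{2\gamma}\|X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(X_{i,j}-A_{i,j})^2\quad\text{s.t.}\quad \operatorname{Rank}(X)\le k, \tag{1}
$$

where $\mathcal I$ indexes the observed entries of $A$ and $\gamma>0$.

Bertsimas et al. (2023) solve (1) to certified optimality. They encode the column space of $X$ by a projection matrix $Y$, relax the set of projection matrices to its convex hull, and branch. Their branching rule introduces a factor $U$, meant to satisfy $Y=UU^\top$, and creates $2^k$ children. Their Remark 1 explains the reason for the factor: working directly with $Y^2=Y$ leads to $2^n$ children. It also notes the price, which is that the symmetries of $U$ can keep the lower bound from improving.

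We ask whether either exponential is necessary. How many convex regions does it take to retain all projection matrices and exclude a given relaxed solution, and how much does the factor $U$ save?

### 1.1. Literature Review

The question involves branching rules, rank bounds for semidefinite systems, and linear images of the set of projection matrices. We review each in turn.

**Branching.** Eigenvector disjunctions go back to Saxena et al. (2010), and Anstreicher (2022) branches on them. For rank one, Chen et al. (2017) branch on $2\times2$ principal submatrices, and Bienstock et al. (2020) derive intersection cuts from convex sets whose interior contains no outer product. Dey et al. (2023) bound the size of trees that use general two-way integer disjunctions. Recent work on (1) strengthens the relaxation (Cory-Wright and Pauphilet 2026). We know of no earlier study of the least number of children for a rank-$k$ constraint.

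**Rank bounds.** A feasible semidefinite system with fewer than $\binom{k+2}2$ equations has a solution of rank at most $k$ (Barvinok 1995, Pataki 1998). Barvinok (2001) allows one more equation for bounded systems, and Beck (2007) applies such bounds to quadratic problems in a matrix variable. Over the convex hull of the projection matrices, the same argument preserves $r$ linear functionals but leaves $O(\sqrt r)$ fractional eigenvalues (Tantipongpipat et al. 2019; see also Li and Xie 2023). Our lower bounds require that no fractional eigenvalue remain.

**Linear images of projection matrices.** These images are called joint $k$-numerical ranges. They are convex for two or three functionals, depending on the field, and can be non-convex beyond that (Brickman 1961, Chan et al. 2021). Akemann and Anderson (1991) study rounding to projections in operator algebras. For $n=2k$, the Borsuk–Ulam theorem of Baralić et al. (2018) gives a rank-$k$ projection orthogonal to any $2^{a+1}-1$ traceless matrices, where $2^a$ is the largest power of two dividing $k$. This number is at most $2k-1$. Barvinok and Rudelson (2022) prove that large quadratic systems are solvable under a spectral condition on the forms, which the functionals defining a disjunction need not satisfy.

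### 1.2. Contributions

Our main result (Theorem 3) gives the worst-case number of children for $n\ge2k$:

| Branching variables | Bertsimas et al. (2023) | Sufficient | Necessary | Exact value for $n\ge Ck^3\log(2k)$ |
|---|---|---|---|---|
| $(Y,U)$ | $2^k$ | $k+1$ | $(k+1)/2$ | $k+1$ |
| $Y$ | $2^n$ | $\min\{n+1,\binom{k+2}2\}$ | $c\min\{n,k^2\}$ | $\binom{k+2}2$ |

The upper bounds are elementary. Most of the work goes into two exact rounding theorems behind the lower bounds. The first shows that a matrix $0\preceq Y\preceq I$ of trace $k$ agrees with a rank-$k$ projection on any $r$ linear functionals, provided $r$ is at most the total distance of its eigenvalues from $\{0,1\}$. The second shows that $Y=(k/n)I$ allows $c\min\{n,k^2\}$ functionals, and attains Barvinok's threshold when $n$ is large. Neither theorem assumes anything about the functionals.

We also show that auxiliary variables cannot reduce the worst-case number of leaves needed to cut off a relaxed solution $\hat Y$. On one instance, a single disjunction of ours improves the root bound, whereas eigenvector disjunctions need at least $\sqrt{n/k}$ branchings.

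### 1.3. Structure

Section 2 constructs the disjunctions and proves convergence. Section 3 proves the rounding theorems. Section 4 derives the lower bounds for branching. The proof of one lemma is deferred to the Electronic Companion.

### 1.4. Notations

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle G,Y\rangle=\operatorname{tr}(GY)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The sets $\mathcal Y_n^k$ and $\mathcal P_n^k$ consist of the orthogonal projections of rank at most $k$ and exactly $k$. For $G\in\mathcal S^n$, the matrix $\Pi_t(G)$ projects onto the span of the eigenvectors with eigenvalue at most $t$. The constants $c,C,C_1,C_2$ are positive and absolute. Throughout, $k\ge1$ and $n\ge2k$.

A *regular simplex* in $\mathbb R^d$ is a family of unit vectors $v_0,\dots,v_d$ with pairwise inner products $-1/d$. Its convex hull contains the centered ball of radius $1/d$, so

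$$
\max_a\ v_a^\top z\ge\|z\|/d\qquad\text{for all }z\in\mathbb R^d. \tag{2}
$$

## 2. Formulations and Small Disjunctions

In this section, we define the two branching numbers, construct three disjunctions, and show that each gives a finite algorithm.

### 2.1. Relaxations and Branching Numbers

Let $\mathcal I_j$ be the set of observed rows in column $j$, and let $a_j$ collect the observed entries of that column. Minimizing out all variables except $Y$ in the matrix perspective formulation of (1) (Bertsimas et al. 2022, 2023) amounts to one ridge regression per column, and leaves

$$
f(Y)=\frac12\sum_{j=1}^m a_j^\top\bigl(I+\gamma Y_{\mathcal I_j,\mathcal I_j}\bigr)^{-1}a_j .
$$

Problem (1) is the minimization of $f$ over $\mathcal Y_n^k$. Its relaxation minimizes $f$ over

$$
\operatorname{Conv}(\mathcal Y_n^k)=\{Y:0\preceq Y\preceq I,\ \operatorname{tr}Y\le k\}.
$$

The function $f$ is continuous, convex, and nonincreasing in the semidefinite order. Hence some optimal solution lies in $\mathcal P_n^k$, and a relaxed solution of rank at most $k$ can be rounded up to a projection without loss.

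For $\hat Y\in\operatorname{Conv}(\mathcal Y_n^k)$ of rank greater than $k$, let $\beta(\hat Y)$ be the least number of closed convex sets whose union contains $\mathcal P_n^k$ and excludes $\hat Y$. The *branching number* $\beta(n,k)$ is the maximum of $\beta(\hat Y)$ over such $\hat Y$.

The lifted relaxation adds a variable $U\in\mathbb R^{n\times k}$ with $Y\succeq UU^\top$. We define $\beta^{\rm lift}(n,k)$ in the same way: the union must contain $\{(UU^\top,U):U^\top U=I\}$ and exclude a given relaxed point with $\hat Y\ne\hat U\hat U^\top$. For a unit vector $x$ and $b=\hat U^\top x$, the eigenvector disjunction of Bertsimas et al. (2023) is

$$
x^\top Yx\le b^\top U^\top x+\|U^\top x-b\|_1, \tag{3}
$$

split into $2^k$ convex regions by the signs of $U^\top x-b$.

The constructions below also retain the projections of rank less than $k$, so our results hold whether or not one requires this.

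### 2.2. Three Disjunctions

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\hat Y$, with $\lambda_{k+1}>0$. Our first disjunction uses the classical fact that $\mathbb R^k$ contains no $k+2$ vectors at pairwise obtuse angles (see Rankin 1955). The inner product defined by $\hat Y$ does admit such vectors. Let the columns of $W$ be orthonormal eigenvectors for $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_{k+1})$, take a regular simplex $v_0,\dots,v_{k+1}$ in $\mathbb R^{k+1}$, and set $x_a=W\Lambda^{-1/2}v_a$. The *obtuse-angle disjunction* is

$$
\bigvee_{0\le a<b\le k+1}\ \bigl\{Y:\ x_a^\top Yx_b\ge0\bigr\}. \tag{4}
$$

**Proposition 1.** *Every $Y\succeq0$ of rank at most $k$ satisfies (4). Every $Y$ satisfying (4) has $\|Y-\hat Y\|\ge\lambda_{k+1}/(k+1)$.*

*Proof of Proposition 1.* Write $Y=UU^\top$ and $u_a=U^\top x_a\in\mathbb R^k$. These $k+2$ vectors are affinely dependent, so $\sum_a\alpha_au_a=0$ for coefficients of both signs. Then

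$$
0\le\Bigl\|\sum_{\alpha_a>0}\alpha_au_a\Bigr\|^2=\sum_{\alpha_a>0>\alpha_b}\alpha_a|\alpha_b|\,u_a^\top u_b,
$$

so $x_a^\top Yx_b=u_a^\top u_b\ge0$ for some $a\ne b$. The second claim follows from $x_a^\top\hat Yx_b=-1/(k+1)$ and $\|x_a\|^2\le1/\lambda_{k+1}$. ∎

When $k$ is large relative to $n$, it is cheaper to use the fact that a projection has no fractional eigenvalue. We have $0<\lambda_{k+1}\le k/(k+1)$. Let $x$ be a unit eigenvector for $\lambda_{k+1}$, put $\delta=\min\{\lambda_{k+1},1-\lambda_{k+1}\}$, and take a regular simplex in $\mathbb R^n$. Consider

$$
\bigvee_{a=0}^n\ \bigl\{Y:\ v_a^\top(Y-\hat Y)x\ge\delta/n\bigr\}. \tag{5}
$$

**Proposition 2.** *Every projection matrix satisfies (5). Every $Y$ satisfying (5) has $\|Y-\hat Y\|\ge\delta/n$.*

*Proof of Proposition 2.* For a projection $P$, we have $\|(P-\hat Y)x\|=\|(P-\lambda_{k+1}I)x\|\ge\delta$. Now apply (2). The second claim holds because $v_a$ and $x$ are unit vectors. ∎

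In the lifted space, the $2^k$ sign vectors in (3) can be replaced by a simplex. Let $x$ be a unit eigenvector for the largest eigenvalue $\lambda>0$ of $\hat Y-\hat U\hat U^\top$. With $b=\hat U^\top x$ and a regular simplex in $\mathbb R^k$, consider

$$
\bigvee_{a=0}^k\ \bigl\{(Y,U):\ x^\top Yx-2b^\top U^\top x+\|b\|^2\le2k\,v_a^\top(U^\top x-b)\bigr\}. \tag{6}
$$

**Proposition 3.** *Every pair with $Y=UU^\top\preceq I$ satisfies (6). Every pair satisfying (6) has $\|Y-\hat Y\|+2(k+1)\|U-\hat U\|\ge\lambda$.*

*Proof of Proposition 3.* If $Y=UU^\top\preceq I$, the left side equals $\|z\|^2$ for $z=U^\top x-b$, and $\|z\|\le2$. By (2), $\|z\|^2\le2\|z\|\le2k\max_av_a^\top z$. At $(\hat Y,\hat U)$, each inequality is violated by exactly $\lambda$. Since $\|b\|\le1$, the second claim follows. ∎

For $k=10$, the $1024$ children of (3) become $11$ with the factor and $66$ without it.

### 2.3. Convergence Guarantees

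Fix $\epsilon>0$ and one of (4), (5), (6). At each feasible node, solve the relaxation. If $\lambda_{k+1}(\hat Y)>\epsilon/\gamma$, branch. Otherwise, close the node and record the projection $P$ onto the top $k$ eigenvectors of $\hat Y$. The compactness argument in Theorem 1 of Bertsimas et al. (2023) carries over.

**Proposition 4.** *This procedure terminates, and the best recorded projection solves (1) within a factor $1+\epsilon$.*

*Proof of Proposition 4.* In (6), we have $\lambda\ge\lambda_{k+1}(\hat Y)$ by Weyl's inequality. So in all three cases, Propositions 1–3 show that the relaxed solutions along a path are pairwise separated by a fixed positive distance. They lie in a compact set, so the depth is bounded.

At a closed node, $\hat Y\preceq P+(\epsilon/\gamma)I$. Thus $I+\gamma\hat Y\preceq(1+\epsilon)(I+\gamma P)$ and $f(P)\le(1+\epsilon)f(\hat Y)$. Some leaf contains an optimal projection, and there $f(\hat Y)$ is at most the optimal value. ∎

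## 3. Exact Rounding to Projection Matrices

In this section, we show that a small family of linear functionals cannot distinguish a sufficiently fractional matrix from every projection. Fix $G_1,\dots,G_r\in\mathcal S^n$, with $r\ge1$, and let $\mathcal G$ be their span. We call $Y\in\mathcal S^n$ *matched* if some $P\in\mathcal P_n^k$ satisfies $\langle G,P\rangle=\langle G,Y\rangle$ for all $G\in\mathcal G$. The set of matched matrices is closed, since $\mathcal P_n^k$ is compact.

### 3.1. A Rank Criterion

We first reduce matching to inequalities between ranks. The idea is modeled on the Kempf–Ness theorem (Kempf and Ness 1979) and on the scaling of vector configurations (Barthe 1998). Here $\mathcal G$ has no group structure, and a fixed-point argument takes the place of convex minimization.

**Lemma 1.** *Let $Y\in\mathcal S^n$ have trace $k$. Suppose that some $U\in\mathbb R^{n\times k}$ of rank $k$ satisfies*

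$$
\Delta(G):=\int_{\mathbb R}\Bigl(\operatorname{Rank}\bigl(\Pi_t(G)U\bigr)-\langle\Pi_t(G),Y\rangle\Bigr)\,dt\ \ge\ 0\qquad\text{for all }G\in\mathcal G. \tag{7}
$$

*Then $Y$ is matched.*

*Proof of Lemma 1.* Let $P(G)\in\mathcal P_n^k$ project onto the range of $e^{-G}U$. It depends continuously on $G$. Fix $G$ and work in an eigenbasis, with eigenvalues $g_1\le\dots\le g_n$. Write $g(J)=\sum_{j\in J}g_j$, and let $U_J$ consist of the rows of $U$ indexed by $J$. By the Cauchy–Binet formula,

$$
\psi(\theta):=\tfrac12\log\det(U^\top e^{-2\theta G}U)=\tfrac12\log\sum_{|J|=k}\det(U_J)^2e^{-2\theta g(J)}.
$$

The first expression gives $\psi'(\theta)=-\langle G,P(\theta G)\rangle$. The second shows that $\psi$ is convex. Hence $\langle G,P(\theta G)\rangle$ is nonincreasing in $\theta$, and it tends to $\min\{g(J):\det U_J\ne0\}$ as $\theta\to\infty$.

Scan the rows of $U$ in order, keeping each row that is independent of the earlier ones. The resulting set $J$ has $\det U_J\ne0$, and for every $t$ it has exactly $\operatorname{Rank}(\Pi_t(G)U)$ elements with $g_j\le t$. Therefore

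$$
g(J)=kg_n-\int_{-\infty}^{g_n}\operatorname{Rank}(\Pi_t(G)U)\,dt,\qquad
\langle G,Y\rangle=kg_n-\int_{-\infty}^{g_n}\langle\Pi_t(G),Y\rangle\,dt .
$$

The integrand in (7) vanishes for $t\ge g_n$. It follows that $\lim_{\theta\to\infty}\langle G,P(\theta G)-Y\rangle\le-\Delta(G)\le0$.

Let $\eta>0$. The open sets $\{G:\langle G,P(\theta G)-Y\rangle<\eta\}$ increase with $\theta$ and cover the Frobenius unit sphere of $\mathcal G$. By compactness, one of them covers it. Fix that $\theta$, let $\pi$ be the orthogonal projection onto $\mathcal G$, and set

$$
F(G)=\pi\bigl(P(\theta G)-Y\bigr)-\eta G .
$$

Then $\langle F(G),G\rangle<0$ on the unit sphere, so Brouwer's theorem gives a zero of $F$ in the unit ball. At this zero, $\|\pi(P(\theta G)-Y)\|_F\le\eta$. Let $\eta\to0$ and use the compactness of $\mathcal P_n^k$. ∎

A dimension count controls the ranks in (7) for a generic $U$.

**Lemma 2.** *Almost every $U\in\mathbb R^{n\times k}$ has rank $k$ and the following property. For all $G\in\mathcal G$ and $t\in\mathbb R$, the numbers $j=\operatorname{Rank}\Pi_t(G)$ and $\rho=\operatorname{Rank}(\Pi_t(G)U)$ satisfy*

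$$
(j-\rho)(k-\rho)\le r-1. \tag{8}
$$

*Proof of Lemma 2.* For $j\in\{0,n\}$, the left side is zero whenever $U$ has rank $k$. Fix $0<j<n$. The rank-$j$ projections of the form $\Pi_t(G)$ are the image of $\{G\in\mathcal G:\|G\|_F=1,\ g_j<g_{j+1}\}$ under a semialgebraic map. They therefore form a set of dimension at most $r-1$.

For each such $\Pi$, the condition $\operatorname{Rank}(\Pi U)=\rho$ has codimension $(j-\rho)(k-\rho)$ in $\mathbb R^{n\times k}$. If this number is at least $r$, the semialgebraic set of such pairs $(\Pi,U)$ has dimension less than $nk$. Its projection to $U$ then has measure zero. ∎

For $0\preceq Y\preceq I$, define the *fractionality* $\sigma(Y)=\sum_i\min\{\lambda_i,1-\lambda_i\}$.

**Theorem 1.** *If $0\preceq Y\preceq I$, $\operatorname{tr}Y=k$ and $r\le\sigma(Y)$, then $Y$ is matched.*

*Proof of Theorem 1.* Take $U$ as in Lemma 2. We show that the integrand in (7) is nonnegative. Otherwise, Ky Fan's inequality gives $\rho<\langle\Pi_t(G),Y\rangle\le\lambda_1+\dots+\lambda_j$ for some $G$ and $t$. Then

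$$
a:=j-\rho>\sum_{i\le j}(1-\lambda_i),\qquad b:=k-\rho>\sum_{i>j}\lambda_i .
$$

So $a$ and $b$ are positive integers with $a+b>\sigma(Y)\ge r$. This gives $ab\ge a+b-1\ge r$, contradicting (8). ∎

**Remark 1.** The bound $\sigma(Y)$ cannot be replaced by $2\sigma(Y)$. For $n=2k$ and $Y=I/2$, we have $2\sigma(Y)=n$, and no projection has the same first row as $Y$.

### 3.2. Rounding up to the Barvinok–Pataki Bound

For $Y=(k/n)I$, Theorem 1 handles $k$ functionals. We now reach the optimal order.

**Theorem 2.** *There are absolute constants $c,C>0$ such that $(k/n)I$ is matched whenever*

1. *$r\le c\min\{n,k^2\}$, or*
2. *$r<\binom{k+2}2$ and $n\ge Ck^3\log(2k)$.*

Equivalently, under either condition, any $r$ traceless symmetric matrices have trace zero on a common $k$-dimensional subspace. The theorem fails for $r=n$, as the first row shows. It also fails for $r=\binom{k+2}2$, because a principal submatrix of $(k/n)I$ of order $k+1$ is nonsingular.

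The classical rank bounds give a matrix of rank at most $k$ with the required values, but its nonzero eigenvalues need not equal one. We show that such a matrix is still matched if it is small on a certain set of directions.

Let $\mathcal H=\mathcal G+\mathbb RI$ and $s=r+k$, so that $\dim\mathcal H\le s$. Assume $n\ge4s$. Let $\mathcal X$ be the set of unit vectors $x$ for which some invertible $H\in\mathcal H$ has both of these properties:

- $H$ has at most $s$ eigenvalues in $(-1,1)$, counted with multiplicity;
- $x$ lies in the span of the eigenvectors of $H$ with eigenvalues in $[-\frac13,\frac13]$.

**Lemma 3.** *Let $U\in\mathbb R^{n\times k}$ satisfy $\|U\|_F^2=k$ and $\|U^\top x\|^2\le\frac13$ for all $x\in\mathcal X$. Then $UU^\top$ is matched.*

*Proof of Lemma 3.* The property in Lemma 2 holds on a dense set and is invariant under scaling. Since the matched matrices form a closed set, we may assume that $U$ has this property, at the cost of replacing $\frac13$ by $\frac12$. We verify (7) for $Y=UU^\top$.

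Fix $G\in\mathcal G$, write $\Pi_t=\Pi_t(G)$, and let $g$ be the $s$-th smallest eigenvalue of $G$. For $t\ge g$, we have $\operatorname{Rank}\Pi_t\ge r+k$, so (8) forces $\operatorname{Rank}(\Pi_tU)=k$. The integrand in (7) is therefore nonnegative on $[g,\infty)$.

For $\tau>0$, let $Q_\tau$ be the spectral projection of $G$ for the interval $[g-2\tau,g-\tau]$. An eigenvalue $g-a$ with $a>0$ lies in this interval exactly when $a/2\le\tau\le a$. It is at most $g-\tau$ exactly when $\tau\le a$. Thus

$$
\int_0^\infty\Pi_{g-\tau}\,d\tau=2\int_0^\infty Q_\tau\,d\tau. \tag{9}
$$

The matrix $H=I+\frac2{3\tau}(G-gI)$ belongs to $\mathcal H$ and has fewer than $s$ eigenvalues below $1$. On the range of $Q_\tau$, its eigenvalues lie in $[-\frac13,\frac13]$. It is invertible for all but finitely many $\tau$. Whenever it is invertible, every unit vector in the range of $Q_\tau$ lies in $\mathcal X$, so $\|Q_\tau U\|^2\le\frac12$. Hence, for almost every $\tau$,

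$$
2\langle Q_\tau,Y\rangle=2\|Q_\tau U\|_F^2\le\operatorname{Rank}(Q_\tau U)\le\operatorname{Rank}(\Pi_{g-\tau}U).
$$

Integrating and using (9) shows that the part of (7) over $(-\infty,g)$ is also nonnegative. Lemma 1 now applies. ∎

Rank reduction gives no control over the direction of the solution it returns. We therefore first pass to a subspace that is nearly orthogonal to all of $\mathcal X$ and still supports a solution (proof in Section EC.2).

**Lemma 4.** *There is an absolute constant $C_2\ge2$ with the following property. If $d=\lceil C_2s\log(n/s)\rceil$ and $n\ge36d$, then some $Z\in\mathbb R^{n\times d}$ satisfies*

$$
\langle H,ZZ^\top\rangle=\operatorname{tr}H\ \ \forall H\in\mathcal H,\qquad Z^\top Z\succeq\frac n{4d}I,\qquad\|Z^\top x\|\le5\ \ \forall x\in\mathcal X .
$$

We also use the following theorem of Barvinok (2001). Let $k\ge1$ and $d\ge k+2$. If an affine subspace of $\mathcal S^d$ of codimension at most $\binom{k+2}2$ meets the positive semidefinite cone in a nonempty bounded set, then this set contains a matrix of rank at most $k$.

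*Proof of Theorem 2.* By Theorem 1, we may assume $r>k$. Put $\nu=n/s$ and let $d$ be as in Lemma 4.

Under condition 1, $s\le2r\le2cn$. For $c$ small enough, this gives $\nu\ge4$, $n\ge600d$ and $r+1\le k^2/8$. Under condition 2, $s\le3k^2$, so $\nu\ge(C/3)k\log(2k)$. For $C$ large enough, this gives $\nu\ge4$ and $\nu\ge600C_2k\log\nu$, and hence $n\ge300kd$. In both cases Lemma 4 provides a matrix $Z$. Consider

$$
\mathcal K=\{S\in\mathcal S^d:\ S\succeq0,\ \langle H,ZSZ^\top\rangle=\operatorname{tr}H\ \ \forall H\in\mathcal H\}.
$$

This set contains $I$ and is defined by at most $r+1$ equations. Taking $H=I$ shows that $\operatorname{tr}S\le4d$ on $\mathcal K$.

It suffices to find $S\in\mathcal K$ with

$$
\operatorname{Rank}S\le k\qquad\text{and}\qquad\|S\|\le\frac n{75k}. \tag{10}
$$

Indeed, write $(k/n)ZSZ^\top=UU^\top$ with $U\in\mathbb R^{n\times k}$. Then $\|U\|_F^2=k$, and $\|U^\top x\|^2\le25k\|S\|/n\le\frac13$ on $\mathcal X$. By Lemma 3, $UU^\top$ is matched. It agrees with $(k/n)I$ on $\mathcal G$, so $(k/n)I$ is matched.

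Under condition 2, Barvinok's theorem gives $S\in\mathcal K$ of rank at most $k$. Then $\|S\|\le4d\le n/(75k)$, so (10) holds.

Under condition 1, take an extreme point $S$ of $\{S\in\mathcal K:S\preceq(8d/k)I\}$, a compact set containing $I$. Since $\operatorname{tr}S\le4d$, at most $k/2$ eigenvalues of $S$ equal $8d/k$. Suppose that $q$ eigenvalues lie strictly between $0$ and $8d/k$. Then $\binom{q+1}2\le r+1$. Otherwise, a nonzero symmetric perturbation supported on their eigenspaces would preserve all the equations, contradicting extremality. Hence $q\le\sqrt{2(r+1)}\le k/2$ and $\operatorname{Rank}S\le k$. Finally, $\|S\|\le8d/k\le n/(75k)$, so (10) holds. ∎

## 4. Lower Bounds for Branching

In this section, we show that the disjunctions of Section 2 are optimal, and then examine the cost of improving the root bound.

### 4.1. The Branching Numbers

Suppose that $r$ closed convex sets cover $\mathcal P_n^k$ and exclude $\hat Y$. Strict separation gives $G_1,\dots,G_r$ with $\langle G_i,Y\rangle>\langle G_i,\hat Y\rangle$ on the $i$-th set. A projection matching $\hat Y$ would lie in none of the sets. Thus, if $\hat Y$ is matched for every choice of $r$ functionals, then $\beta(\hat Y)>r$. The same reasoning applies in the lifted space.

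**Theorem 3.** *For all $n\ge2k$,*

$$
c\min\{n,k^2\}\le\beta(n,k)\le\min\Bigl\{n+1,\binom{k+2}2\Bigr\},\qquad\frac{k+1}2\le\beta^{\rm lift}(n,k)\le k+1 .
$$

*If $n\ge Ck^3\log(2k)$, then*

$$
\beta(n,k)=\binom{k+2}2\qquad\text{and}\qquad\beta^{\rm lift}(n,k)=k+1 .
$$

*The lower bounds hold at $\hat Y=(k/n)I$, with $\hat U=0$ in the lifted case. Moreover, $\beta(\hat Y)>\sigma(\hat Y)$ for every relaxed point of trace $k$ and rank greater than $k$.*

*Proof of Theorem 3.* The upper bounds are Propositions 1–3. The lower bounds on $\beta$ follow from Theorems 1 and 2. For the lifted bounds, let $\hat Y=(k/n)I$ and consider functionals $\ell_i(Y,U)=\langle G_i,Y\rangle+\operatorname{tr}(B_i^\top U)$. We must find $U$ with $U^\top U=I$ and $\ell_i(UU^\top,U)=\ell_i(\hat Y,0)$ for all $i$.

*Case 1: $k$ functionals, with $n\ge Ck^3\log(2k)$.* Put $N=n+k$, $a=\sqrt{n/N}$ and $b=\sqrt{k/N}$. Split $M\in\mathcal S^N$ into blocks of orders $n$ and $k$. The entries of $M_{22}$ and the values $\ell_i(M_{11}/a^2,M_{12}/(ab))$ make up

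$$
\binom{k+1}2+k=\binom{k+2}2-1
$$

linear functionals of $M$. By Theorem 2, some $P\in\mathcal P_N^k$ agrees with $(k/N)I$ on all of them.

Write $P=VV^\top$ with $V^\top V=I$, and split the rows of $V$ into $V_1$ and $V_2$. Since $V_2V_2^\top=b^2I$, we may multiply $V$ on the right by an orthogonal matrix so that $V_2=bI$. Then $U=V_1/a$ has orthonormal columns, $P_{11}/a^2=UU^\top$ and $P_{12}/(ab)=U$. As $(k/N)/a^2=k/n$, this $U$ is as required.

*Case 2: $q=\lfloor k/2\rfloor$ functionals, with $n\ge2k$ arbitrary.* We may assume $q\ge1$. Theorem 1 gives $U$ with orthonormal columns and $\langle G_i,UU^\top\rangle=\langle G_i,\hat Y\rangle$. It remains to cancel the terms $\operatorname{tr}(B_i^\top U)$ without changing $UU^\top$.

If $k$ is odd, change the orthonormal basis of the range of $U$ so that the last column of $U$ is orthogonal to the last column of every $B_i$. This is possible because $q<k$. Let $U'$ and $B_i'$ consist of the first $2q$ columns. Theorem 1, applied to $\frac12I\in\mathcal S^{2q}$, gives $Q\in\mathcal P_{2q}^q$ with $\operatorname{tr}\bigl(B_i'^\top U'(2Q-I)\bigr)=0$ for all $i$. Since $2Q-I$ is orthogonal, we may replace $U'$ by $U'(2Q-I)$. Thus $\beta^{\rm lift}(n,k)\ge q+1\ge(k+1)/2$. ∎

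Theorem 3 shows that, for large $n$, the factor $U$ divides the number of children by exactly $(k+2)/2$. Its last statement marks a difference from binary optimization: a highly fractional point always requires many children.

### 4.2. Improving the Root Node Bound

Cutting off $(\hat Y,\hat U)$ may leave $\hat Y$ feasible with another factor, in which case the bound does not move. To measure this effect, consider the fully observed instance $A=I_n$. Here $f(Y)=\frac12\operatorname{tr}(I+\gamma Y)^{-1}$. The unique minimizer of the relaxation is $(k/n)I$, so the root gap is positive.

We allow any tree whose nodes are compact convex sets in variables $(Y,w)$, with $Y\in\operatorname{Conv}(\mathcal Y_n^k)$ and $w$ arbitrary. The leaves must retain every $P\in\mathcal P_n^k$ for some $w$, and each node is bounded by minimizing $f(Y)$.

**Corollary 1.** *On the instance $A=I_n$, such a tree needs at least $c\min\{n,k^2\}$ leaves to improve the root bound, and at least $\binom{k+2}2$ leaves if $n\ge Ck^3\log(2k)$. Conversely, on any instance with a positive root gap and a unique relaxed minimizer $\hat Y$, one disjunction (4) or (5) improves the bound.*

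*Proof of Corollary 1.* The projections of the leaves onto $Y$ are compact convex sets covering $\mathcal P_n^k$. If the bound improves, they all exclude $(k/n)I$, and Theorem 3 applies. For the converse, a positive gap forces $\operatorname{Rank}\hat Y>k$. Each child is compact and excludes the unique minimizer, so its bound is strictly larger. ∎

The number of children in (4) does not depend on $n$. No such guarantee is possible for the eigenvector disjunction.

**Proposition 5.** *On the instance $A=I_n$, a tree that starts from the lifted relaxation and uses only disjunctions (3), with any unit vectors $x$ and any $b\in[-1,1]^k$, needs at least $\sqrt{n/k}$ branchings to improve the root bound.*

*Proof of Proposition 5.* Put $y=k/n$. Every pair $(yI,[u,0,\dots,0])$ with $\|u\|\le\sqrt y$ is optimal at the root, so it must violate some disjunction in the tree. A violation of (3) requires $b_1t+|t-b_1|<y$, where $t=x^\top u\in[-1,1]$. This is impossible for $|b_1|=1$. Otherwise, it confines $t$ to an interval that is empty or has length $2(y-b_1^2)/(1-b_1^2)\le2y$.

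Each disjunction therefore removes at most a slab of width $2y$ from a ball of diameter $2\sqrt y$. By the plank theorem (Bang 1951), slabs covering a ball have total width at least its diameter. So at least $1/\sqrt y$ disjunctions are needed. ∎

**Remark 2.** Corollary 1 covers arbitrary auxiliary variables and symmetry-breaking constraints. It does not cover inequalities that change the bounding function $f$, such as the minor inequalities of Bertsimas et al. (2023). Theorem 3 does not involve $f$.

## 5. Conclusion

Branching on a rank-$k$ constraint needs only polynomially many children. In high dimension, the exact numbers are $k+1$ with a factor of the projection matrix and $\binom{k+2}2$ without one, and we have determined their orders for every $n\ge2k$. The lower bounds hold because, at the center of the relaxation, the Barvinok–Pataki bound can be attained by a projection matrix.

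Two questions remain. We have not determined the exact branching numbers for $n<Ck^3\log(2k)$. We have also not tested the disjunctions numerically, and fewer children per node need not mean a smaller tree.

## Electronic Companion

We keep the notation of Section 3.2. In particular, $I\in\mathcal H$, $\dim\mathcal H\le s$ and $\nu=n/s\ge4$.

### EC.1. A Covering Bound for $\mathcal X$

We use two classical facts about complex varieties.

*Bihomogeneous Bézout bound* (Morgan and Sommese 1987). Consider $h+n$ polynomial equations on $\mathbb C^h\times\mathbb C^n$, where the $i$-th has degrees at most $(p_i,q_i)$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $a^hb^n$ in $\prod_i(p_ia+q_ib)$.

*Volume bounds of Lelong and Stoll* (see Chirka 1989). Let $\mathcal V\subseteq\mathbb C^n$ be an irreducible algebraic variety of dimension $D$, and let $\omega_D$ be the volume of the unit ball in $\mathbb C^D$. For $z\in\mathcal V$ and $R>0$,

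$$
\omega_DR^{2D}\le\operatorname{vol}_{2D}\bigl(\mathcal V\cap B(z,R)\bigr)\le\deg(\mathcal V)\,\omega_DR^{2D}. \tag{EC.1}
$$

**Lemma EC.1.** *There is a set $\mathcal N\subseteq\mathcal X$ with $|\mathcal N|\le\nu^{C_1s}$ such that every point of $\mathcal X$ is within distance $\nu^{-1/2}$ of $\mathcal N$.*

*Proof of Lemma EC.1.* Put $\varepsilon=\nu^{-1/2}/4$, and let $p$ be the least integer with $\nu3^{-p}\le\varepsilon$. Then $p=O(\log\nu)$.

*Step 1: approximation by varieties.* Let $x\in\mathcal X$, with $H$ as in the definition of $\mathcal X$. Set $y=H^px$, so that $\|y\|\le3^{-p}$. Let $Q$ be the spectral projection of $H$ for $(-1,1)$, which has rank at most $s$. The polytope

$$
\Bigl\{w\in[0,\nu]^n:\ \sum_iw_i=n,\ \ Q\operatorname{Diag}(w)y=Qy\Bigr\}
$$

contains the all-ones vector. Take a vertex $w$. At most $s+1$ of its coordinates lie in $(0,\nu)$, and at most $n/\nu=s$ equal $\nu$. So $y'=\operatorname{Diag}(w)y$ has at most $3s$ nonzero entries.

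Moreover, $\|y'-y\|\le\nu\|y\|\le\varepsilon$ and $Q(y'-y)=0$. Since $H^{-p}$ has norm at most one on the kernel of $Q$, we get $\|H^{-p}y'-x\|\le\varepsilon$.

For $J\subseteq\{1,\dots,n\}$ with $|J|=3s$, define

$$
\mathcal W_J=\{(H,z)\in\mathcal H_{\mathbb C}\times\mathbb C^n:\ \det H\ne0,\ (H^pz)_i=0\ \ \forall i\notin J\},
$$

where $\mathcal H_{\mathbb C}$ is the complex span of $\mathcal H$. Let $\mathcal V_J$ be the Zariski closure of the projection of $\mathcal W_J$ to $z$. We have shown that every $x\in\mathcal X$ is within $\varepsilon$ of some $\mathcal V_J$.

*Step 2: dimension and degree.* Let $h=\dim\mathcal H$. The set $\mathcal W_J$ is a vector bundle of rank $3s$ over a nonempty Zariski open subset of $\mathcal H_{\mathbb C}$. It is therefore irreducible of dimension $h+3s$. Hence $\mathcal V_J$ is irreducible, contains $0$, and has dimension $D\le4s$. The fibers of $\mathcal W_J\to\mathcal V_J$ over a dense Zariski open set are nonempty and have pure dimension $e=h+3s-D$, with $0\le e\le h$.

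A generic system of $D$ affine equations in $z$ cuts $\mathcal V_J$ in $\deg\mathcal V_J$ points, all in this open set. A generic system of $e$ affine equations in $H$ cuts each of their fibers in a finite nonempty set. Add the $n-3s$ equations $(H^pz)_i=0$, which have degrees $(p,1)$. We obtain $h+n$ equations whose solutions in the open set $\{\det H\ne0\}$ are finite in number, hence isolated. There are at least $\deg\mathcal V_J$ of them. The Bézout bound gives

$$
\deg\mathcal V_J\le\binom{n-3s}{h-e}p^{h-e}\le\binom nsp^s .
$$

*Step 3: counting.* Take a maximal $\varepsilon$-separated subset of $\mathcal V_J\cap B(0,2)$. The open balls of radius $\varepsilon/2$ about its points are disjoint and lie in $B(0,5/2)$. By (EC.1), the subset has at most $\deg(\mathcal V_J)(5/\varepsilon)^{8s}$ points. Thus $\mathcal X$ is covered by at most

$$
\binom n{3s}\binom ns\,p^s\,(5/\varepsilon)^{8s}\le\nu^{C_1s}
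$$

balls of radius $2\varepsilon$. Choose one point of $\mathcal X$ in each ball that meets $\mathcal X$. These points form $\mathcal N$. ∎

### EC.2. Proof of Lemma 4

We start from a Gaussian matrix, as in approximate rank reduction (Barvinok 2002), and correct it so that the equations hold exactly.

*Proof of Lemma 4.* Let $\Gamma\in\mathbb R^{n\times d}$ have independent $N(0,1/d)$ entries. Put $\Sigma=\Gamma\Gamma^\top$, let $\pi$ be the orthogonal projection onto $\mathcal H$, and take $\mathcal N$ from Lemma EC.1. We claim that the following hold together with positive probability:

- (a) all singular values of $\Gamma$ are within $2$ of $\sqrt{n/d}$;
- (b) $\|\Gamma^\top x\|\le2$ for all $x\in\mathcal N$;
- (c) $\bigl|\|H\Gamma\|_F^2-\|H\|_F^2\bigr|\le\frac14\|H\|_F^2$ for all $H\in\mathcal H$;
- (d) $\|\pi(\Sigma-I)\|_F\le\frac18$.

By standard Gaussian estimates (Vershynin 2012), (a) fails with probability at most $2e^{-d/2}$, and (b) with probability at most $|\mathcal N|e^{-d/2}$.

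For fixed $H$ with $\|H\|_F=1$, the variable $\|H\Gamma\|_F^2$ is a convex combination of independent $\chi_d^2/d$ variables. By Bernstein's inequality, it differs from $1$ by more than $\frac18$ with probability at most $2e^{-c'd}$, for an absolute $c'>0$. The unit sphere of $\mathcal H$ has a $\frac14$-net of size at most $9^s$, and the norm of a quadratic form is at most twice its largest absolute value on this net. So (c) fails with probability at most $2\cdot9^se^{-c'd}$.

Finally, $\mathbb E\|\pi(\Sigma-I)\|_F^2=2\dim(\mathcal H)/d$, so (d) fails with probability at most $128s/d$. For $C_2$ large enough, the four bounds sum to less than one. Fix $\Gamma$ satisfying (a)–(d).

Define $L:\mathcal H\to\mathcal H$ by $LH=\frac12\pi(H\Sigma+\Sigma H)$. Then $\langle H',LH\rangle=\operatorname{tr}\bigl((H'\Gamma)^\top H\Gamma\bigr)$, so $L$ is self-adjoint. By (c), $\|H-LH\|_F\le\frac14\|H\|_F$. Consider the continuous map

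$$
T(H)=H-\tfrac12\pi\bigl((I+H)\Sigma(I+H)-I\bigr)=(H-LH)-\tfrac12\pi(\Sigma-I)-\tfrac12\pi(H\Sigma H).
$$

If $\|H\|_F\le\frac14$, then $\|H\Sigma H\|_F\le\|H\Gamma\|_F^2\le\frac5{64}$, and so

$$
\|T(H)\|_F\le\tfrac1{16}+\tfrac1{16}+\tfrac5{128}<\tfrac14 .
$$

Brouwer's theorem gives a fixed point $H$ in this ball. Set $Z=(I+H)\Gamma$. Then $\pi(ZZ^\top-I)=0$, which is the first assertion of the lemma.

We also have $\|Z-\Gamma\|\le\|H\Gamma\|_F\le1$. By (a) and $n\ge36d$, the smallest singular value of $Z$ is at least $\sqrt{n/d}-3\ge\frac12\sqrt{n/d}$. This is the second assertion.

For $x\in\mathcal X$, take $x'\in\mathcal N$ with $\|x-x'\|\le\sqrt{s/n}$. Since $\|\Gamma\|\le2\sqrt{n/d}$ and $d\ge s$,

$$
\|Z^\top x\|\le\|\Gamma^\top x'\|+\|\Gamma\|\sqrt{s/n}+\|Z-\Gamma\|\le2+2\sqrt{s/d}+1\le5 .
$$

This is the third assertion. ∎
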